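# Small-Step Adagrad Can Be Far from Every Diagonally Weighted Minimum-Norm Solution in Underdetermined Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a fixed diagonal preconditioner selects an interpolant of least weighted norm, and it has served as a model for the solution selected by Adagrad. We study how wrong this model can be when the weights may be chosen after the run. We consider full-gradient Adagrad started at zero, with a step size small enough for the problem at hand. The problem has $n$ linearly independent equations and no feature orthogonal to the labels. Let $L$ be one plus the logarithm of the inverse of the smallest normalized feature–label correlation.

We first show that Adagrad's solution minimizes some diagonally weighted norm up to a factor $4(36L)^{n/2}$, whatever the condition number. Our main result is that this growth is unavoidable, up to the constant in the exponent. For even $n\ge4$ and $B$ above a fixed polynomial in $n$, we construct a problem with $L\le B$ on which Adagrad's solution $x$ and another interpolant $y$ satisfy $|x_i|\ge B^{\Omega(n)}|y_i|$ for every $i$. Adagrad is then suboptimal by that factor in all weighted $\ell_p$ norms at once. With four equations and five features, it can give an arbitrarily large coefficient, of either sign, to a feature that equals the label vector.

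# Chapter 1. Introduction

When a model has more parameters than observations, many parameter vectors fit the data, and the optimizer decides which one is returned. In linear regression, gradient descent started at zero returns the interpolant of least $\ell_2$ norm. For Adagrad [2], whose diagonal preconditioner changes during training, the choice is much less well understood.

Rambidis [8] observed that on random problems, Adagrad with small steps returns *diffuse* solutions, whose coordinates have nearly equal magnitude. The minimum $\ell_\infty$-norm interpolant has the same feature. To explain the resemblance, that thesis replaces Adagrad by gradient descent with a fixed diagonal preconditioner and relates weighted least squares to $\ell_\infty$ minimization. It leaves open what kind of solution Adagrad itself selects.

We ask how far the fixed-preconditioner explanation can be carried. Is Adagrad's solution close to optimal for *some* diagonally weighted norm, even one tailored to the data and to the output? The best such approximation factor turns out to equal the largest $R$ for which some interpolant $y$ satisfies $R|y_i|\le|x_i|$ in every coordinate. Every fixed diagonal preconditioner has $R=1$.

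For Adagrad, in the setting of the abstract, the worst case over problems with $n$ equations and $L\le B$ satisfies
$$
\left(\frac{B}{(n\log B)^{30}}\right)^{(n-2)/4}\ \le\ R\ \le\ 4(36B)^{n/2}. \tag{1.1}
$$
The lower bound requires even $n\ge4$ and $B\ge\max\{B_0,(n\log B)^{40}\}$, where $B_0$ is an absolute constant. In this range the worst value of $\log R$ is $\Theta(n\log B)$.

Our examples are badly scaled, and they do not contradict the experiments of [8] on random data. The upper bound shows that, for fixed $n$, any example with large $R$ must have an extremely small normalized correlation.

## 1.1 Outline

Chapter 2 reviews earlier work. Chapter 3 fixes the setting and reduces small-step Adagrad to a flow. Chapter 4 defines $R$, proves both bounds in (1.1), and gives two examples with four equations. Chapter 5 lists open questions.

# Chapter 2. Related Works

**Adagrad in Linear Regression.** Wilson et al. [16] identify Adagrad's solution when a multiple of $\operatorname{sign}(A^\top b)$ interpolates, and show that it can generalize poorly. That solution minimizes the $\ell_\infty$ norm, so it has $R=1$. Rambidis [8] and Rambidis and Wang [9] study diffuseness through experiments and by comparing the updates of Adagrad with those of gradient descent. Shah et al. [11] bound the part of the solution outside the span of the data, under decay assumptions on the preconditioners and the error. Convergence of the iterates is proved in [8], and for smooth convex functions by Traoré and Pauwels [12].

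**Fixed Preconditioners as Models of Adagrad.** The closest result to our question is due to Vaswani et al. [14]. They show that every interpolant is reached by gradient descent with some fixed *full* preconditioner. Full preconditioners therefore impose no restriction on the solution, and the substance of the question lies in diagonal ones.

In two neighbouring settings the diagonal model succeeds. Adagrad's regret bound is comparable to that of the best diagonal preconditioner in hindsight [2]. On separable classification problems, Adagrad's direction depends on the step size [4], but it maximizes the margin in a diagonally weighted norm (Qian and Qian [7]). Wang et al. [15] obtain the corresponding stationarity conditions for homogeneous networks. Our lower bound shows that the analogous description fails in regression, even approximately.

**Implicit Bias Without a Regularizer.** Obstructions to describing an optimizer by a norm or regularizer are known for stochastic convex optimization [1], matrix factorization [10], ReLU networks [13], and Adam on networks with the exponential loss [3]. Our examples concern a linear model with squared loss, and they apply to absolute norms chosen separately for each problem.

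# Chapter 3. Background

## 3.1 The Problem and the Algorithm

Let $A\in\mathbb R^{n\times d}$, $n<d$, have columns $a_1,\dots,a_d$. Put $f(x)=\frac12\|Ax-b\|^2$ and $g=\nabla f$. Unmarked norms are Euclidean. An *interpolant* is a solution of $Ax=b$.

**Definition 3.1.1 (Admissible Problem).** The pair $(A,b)$ is admissible if $A$ has full row rank and $a_i^\top b\ne0$ for all $i$. We then set
$$
\alpha=\sum_i\|a_i\|,\qquad \delta=\frac{\min_i|a_i^\top b|}{\alpha\|b\|}\in(0,1],\qquad L=1+\log\frac1\delta .
$$

Adagrad starts at $x_0=0$ and, with $g_k=g(x_k)$, performs
$$
x_{k+1}(i)=x_k(i)-\frac{\eta\,g_k(i)}{\sqrt{\sum_{l=0}^k g_l(i)^2+\epsilon_0+k\epsilon}}. \tag{3.1}
$$
The usual algorithm has $\epsilon=0$, and the variant in [8] has $\epsilon_0=0$. We write $x^{ada}$ for the limit.

**Definition 3.1.2 (Small Steps).** A statement holds *for small steps* if, for every $\epsilon_0\ge0$, there is $\eta_0=\eta_0(A,b,\epsilon_0)>0$ such that it holds whenever $0<\eta\le\eta_0$ and $0\le\epsilon\le\eta_0$.

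Multiplying $(A,b)$ by $s$ is equivalent to dividing $\epsilon_0$ and $\epsilon$ by $s^4$, and it leaves $L$ unchanged. After rescaling, our examples therefore apply to the variant of [8] with any prescribed $\epsilon$.

## 3.2 The Adagrad Flow

**Definition 3.2.1 (Trajectory).** A trajectory of an admissible problem is a continuous curve $x:[0,\infty)\to\mathbb R^d$ with $x(0)=0$ that satisfies, for $t>0$,
$$
x_i'=-\frac{g_i}{h_i},\qquad h_i(t)=\Big(\int_0^t g_i(x(s))^2\,ds\Big)^{1/2}. \tag{3.2}
$$
We call $h_i$ the *accumulator* of coordinate $i$, and write $f(t)$ for $f(x(t))$.

Similar flows appear in [15]. Our estimates hold for every trajectory, so uniqueness is not needed. The two identities below are continuous forms of standard Adagrad summation inequalities; see [2, 6].

**Lemma 3.2.1.** *Let $\rho=\delta\|b\|/(2\alpha)$ and $t_\star=\rho^2/36$. Every trajectory converges to an interpolant $x(\infty)$ and satisfies*
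$$
-f'=\sum_i\frac{g_i^2}{h_i},\qquad f(s)-f(t)=2\sum_i\big(h_i(t)-h_i(s)\big)\quad(0\le s\le t\le\infty), \tag{3.3}
$$
$$
\int_s^t (x_i')^2=2\log\frac{h_i(t)}{h_i(s)}\quad(0<s\le t\le\infty), \tag{3.4}
$$
$$
\|x(t_\star)\|_\infty\le\rho,\qquad h_i(t_\star)\ge\frac{\delta^2\|b\|^2}{24},\qquad \|x(t)\|_\infty\le8\sqrt{Lt}. \tag{3.5}
$$

*Proof.* Both identities follow from $2h_ih_i'=g_i^2$. In particular, $\sum_i h_i\le\|b\|^2/4$.

While $\|x\|_\infty\le\rho$, we have $|g_i(x)-g_i(0)|\le\alpha^2\rho\le|g_i(0)|/2$. Hence $h_i\ge|g_i(0)|\sqrt t/2$, $|x_i'|\le3/\sqrt t$, and $|x_i|\le6\sqrt t$. These bounds therefore persist until $t_\star$, which proves the first two parts of (3.5). They also give
$$
\log\frac{h_i(\infty)}{h_i(t_\star)}\le\log\frac6{\delta^2}\le2L. \tag{3.6}
$$
The third part follows from (3.4) and Cauchy–Schwarz.

Since the accumulators are bounded and $A$ has full row rank, (3.3) makes $f$ decay exponentially. They are also bounded below after $t_\star$, so $x'$ is integrable. ∎

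**Lemma 3.2.2.** *Let $(A,b)$ be admissible, and let $U$ be an open set containing the endpoint of every trajectory. For small steps, Adagrad converges to an interpolant $x^{ada}\in U$.*

*Proof.* Let $H_k(i)$ be $\eta$ times the denominator in (3.1), so that coordinate $i$ moves by $-\eta^2g_k(i)/H_k(i)$. Induction, as in the previous proof, gives $\|x_k\|_\infty\le6\eta\sqrt k\le\rho$ whenever $k\eta^2\le t_\star$. Consequently
$$
H_k(i)\ge c\min\{(k+1)\eta^2,t_\star\}^{1/2},\qquad c=\tfrac12\min_i|a_i^\top b|. \tag{3.7}
$$
For small $\eta$ we thus have $\eta^2/H_k(i)\le\|A\|^{-2}$ for all $k$ and $i$, and so
$$
f(x_k)-f(x_{k+1})\ge\frac12\sum_i\frac{\eta^2g_k(i)^2}{H_k(i)}. \tag{3.8}
$$

Put $E_k=\eta\sqrt{\epsilon_0+k\epsilon}$. Summing (3.8) gives $H_k(i)^2-E_k^2\le\|b\|^2H_k(i)$, and hence $E_k\le H_k(i)\le\|b\|^2+E_k$. For $k\eta^2\ge t_\star$, any two entries of $H_k$ therefore have ratio at most $C=1+\|b\|^2/(c\sqrt{t_\star})$.

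Let $r_k=Ax_k-b$, and let $\sigma$ be the least singular value of $A$. For these $k$, (3.8) yields
$$
\frac{\sigma}{2C}\|r_k\|\,\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1})\le\|r_k\|\big(\|r_k\|-\|r_{k+1}\|\big).
$$
So the iterates converge, and
$$
\|x^{ada}-x_k\|\le(2C/\sigma)\|r_k\|. \tag{3.9}
$$
The limit interpolates, because (3.8) and $H_k(i)=O(\sqrt k)$ give $\sum_{k\ge1}\|g_k\|^2/\sqrt k<\infty$.

Now take any sequence $(\eta,\epsilon)\to(0,0)$. Place $x_k$ at time $k\eta^2$ and interpolate linearly. By (3.7) and (3.8), the speeds are uniformly $O(1+t^{-1/2})$. A subsequence therefore converges locally uniformly to a curve $x$.

For each $t>0$ we have $E_{\lfloor t/\eta^2\rfloor}\to0$, so $H_{\lfloor t/\eta^2\rfloor}\to h(t)$. Dominated convergence shows that $x$ is a trajectory. By (3.9), for every $t>t_\star$,
$$
\limsup\|x^{ada}-x(t)\|\le(2C/\sigma)\|Ax(t)-b\|.
$$
Letting $t\to\infty$ gives $x^{ada}\to x(\infty)\in U$ along the subsequence. Hence no such sequence can keep $x^{ada}$ outside $U$. ∎

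# Chapter 4. Adagrad and the Best Diagonal Preconditioner in Hindsight

## 4.1 The Reference Case: A Fixed Preconditioner

For a positive diagonal matrix $D$, write $\|x\|_D^2=x^\top Dx$. Gradient descent from zero, with preconditioner $D^{-1}$ and a small step size, converges to the interpolant minimizing $\|\cdot\|_D$ [8, 14]. The following quantity compares a solution with all of these at once.

**Definition 4.1.1 (Domination Ratio).** For an interpolant $x$ of an admissible problem,
$$
R(x)=\max\{R:\ \text{some interpolant } y \text{ has } R|y_i|\le|x_i| \text{ for all } i\}\ \ge1 .
$$

A norm is *absolute* if it depends only on the magnitudes of the coordinates. Such a norm is nondecreasing in each magnitude. All weighted $\ell_p$ norms are absolute.

**Lemma 4.1.1.** *With $\mathcal N$ ranging over absolute norms and $D$ over positive diagonal matrices,*
$$
R(x)=\inf_{\mathcal N}\frac{\mathcal N(x)}{\min_{Ay=b}\mathcal N(y)}=\inf_D\frac{\|x\|_D}{\min_{Ay=b}\|y\|_D}.
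$$

*Proof.* By monotonicity, $R(x)$ is at most the first infimum, which is at most the second.

For the converse, linear programming duality gives $\nu\in\mathbb R^n$ with $\nu^\top b=1$ and $\sum_i|x_i||c_i|=R(x)$, where $c=A^\top\nu$. Take $D_{ii}=(|c_i|+s)/(|x_i|+s)$ with $s>0$. Then
$$
\|x\|_D^2\le R(x)+s\|x\|_1,\qquad \|c\|_{D^{-1}}^2\le R(x)+s\|c\|_1 .
$$
Every interpolant $y$ satisfies $1=c^\top y\le\|c\|_{D^{-1}}\|y\|_D$. The ratio for this $D$ is therefore at most $\|x\|_D\|c\|_{D^{-1}}$. Let $s\to0$. ∎

In particular, $R=1$ for every fixed diagonal preconditioner and for every minimum $\ell_\infty$-norm interpolant.

## 4.2 An Upper Bound That Ignores Conditioning

We use the final accumulators as weights. The proof bounds the length of a trajectory one eigenvalue at a time, in the spirit of path-length estimates for gradient flow on quadratics [5].

**Theorem 4.2.1.** *For every admissible problem with $n$ equations, $R(x^{ada})\le4(36L)^{n/2}$ for small steps.*

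*Proof.* Fix a trajectory. Let $H=\operatorname{diag}h(\infty)$, let $y$ be the interpolant minimizing $\|\cdot\|_H$, and put $\Delta(t)=\|x(t)-y\|_H$.

By Lemma 3.2.1, $\|x(t_\star)\|_H^2\le\rho^2\|b\|^2/4$. Since $\|y\|_\infty\ge\|b\|/\alpha$, (3.5) also gives $\|y\|_H^2\ge\rho^2\|b\|^2/6$. Hence $\Delta(t_\star)\le3\|y\|_H$.

For $0<q\le1$ we have $\log(1/q)\le(1-q)(1+\log(1/q))$. Apply this with $q=h_i(t)/h_i(\infty)$. By (3.3), (3.4) and (3.6), for $t\ge t_\star$,
$$
\int_t^\infty\|x'\|_H^2\le6L\sum_i\big(h_i(\infty)-h_i(t)\big)=3Lf(t). \tag{4.1}
$$

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $AH^{-1}A^\top$, and put $\lambda_{n+1}=0$. The residual is $r=(AH^{-1/2})H^{1/2}(x-y)$. Its projection onto eigenvectors $j,\dots,n$ thus has squared norm at most $\lambda_j\Delta^2$.

Set $s_1=t_\star$. For $1\le j\le n$, let $s_{j+1}$ be the first time $t\ge s_j$ at which $f(t)\le\lambda_{j+1}\Delta(t)^2$, or $\infty$ if there is none. Then $f(s_j)\le\lambda_j\Delta(s_j)^2$ for every finite $s_j$.

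On $[s_j,s_{j+1})$, the projection of $r$ onto the first $j$ eigenvectors has squared norm at least $2f-f=f$. Therefore
$$
-f'\ge r^\top AH^{-1}A^\top r\ge\lambda_jf .
$$
Cut this interval into pieces of length $1/\lambda_j$. By (4.1) and Cauchy–Schwarz, the length of the trajectory over it, measured in $\|\cdot\|_H$, is at most
$$
\sum_{l\ge0}\Big(\frac{3Lf(s_j)e^{-l}}{\lambda_j}\Big)^{1/2}\le5\sqrt L\,\Delta(s_j).
$$
So $\Delta$ grows by a factor of at most $6\sqrt L$ on each of at most $n$ intervals. If $s_{n+1}$ is finite, the trajectory is stationary afterwards. We obtain
$$
\|x(\infty)\|_H\le\big(1+3(6\sqrt L)^n\big)\|y\|_H<4(36L)^{n/2}\|y\|_H .
$$
The points that satisfy this strict inequality for some positive diagonal $H$, with its corresponding $y$, form an open set. Lemmas 3.2.2 and 4.1.1 now give the result. ∎

The bound does not involve the least singular value of $A$, and $d$ enters only through $L$.

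## 4.3 Adagrad's Solution Can Be Dominated by a Factor $B^{\Omega(n)}$

The construction reads (3.4) as a budget. A coordinate with a tiny accumulator follows a moving target almost exactly, until $\int(x_i')^2$ reaches a prescribed value $\Lambda$. Its accumulator is then no longer tiny, and the coordinate nearly stops.

We chain $m$ such coordinates $p_j$. Once $p_j$ has stopped, it pulls an intermediate coordinate $w_j$ at nearly constant speed. An amplified copy of that motion carries $p_{j+1}$ much farther. At the end, two almost identical features must take huge opposite coefficients to accommodate $p_m$.

**Parameters.** Let $m\ge1$, and let $K$ exceed a large absolute constant. Put
$$
\ell=m\log K,\qquad\theta=\ell^{-5},\qquad\omega=\sqrt{\theta\ell}=\ell^{-2},
$$
and assume $K\ge\theta^{-4}$. Define
$$
\Lambda=\tfrac12\theta K^2,\qquad N=e^{2\Lambda},\qquad\beta=K^{-4m},\qquad Z=\theta^{-m-1}\le K^{m/2},
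$$
$$
X_j=(\theta K)^j,\qquad t_0=1/N,\qquad t_j=X_j^2/\Lambda=2\theta X_{j-1}^2\quad(j\ge1).
$$
All constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $K\to\infty$ uniformly in $m$. Since $\Lambda\ge K\ge\ell^{20}$, we have $K^{O(m)}=e^{o(\Lambda)}$.

**The problem.** The $2m+3$ unknowns are $u,v,w_0,\dots,w_{m-1},p_1,\dots,p_m,z$. We use the abbreviations
$$
p_0=1-u-v,\qquad w_m=Z(u-v).
$$
The $2m+2$ entries of $Ax-b$ are
$$
\begin{aligned}
&u+v-1, &&(E)\\
&K^{-j}(w_j-p_j),\quad 0\le j<m, &&(F_j)\\
&K^{-j}(p_j-Kw_{j-1}),\quad 1\le j<m, &&(G_j)\\
&K^{-m}(2p_m-Kw_{m-1}-w_m), &&(G_m)\\
&\Psi=2\sqrt N\Big(Nz+\sum_{i\ne z}\mu_ix_i-1\Big), &&(S)
\end{aligned}
$$
where $\mu_u=\mu_v=1$, $\mu_{w_j}=\theta^{2j}$, and $\mu_{p_j}=\beta e^{-\Lambda/2}$. Row $(S)$ will set the accumulators to the values $\mu_i$ almost instantly. We call the other rows the *main rows*. Their coefficients have magnitude at most 1.

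Given $p_m$ and arbitrary values of the residuals, one can solve successively for $u+v,w_0,p_1,\dots,w_{m-1},w_m,z$. So $A$ has full row rank. The vector with $u=v=\frac12$ and all other entries zero is an interpolant.

Let $\gamma$ be the gradient of the loss of the main rows. For $i\ne z$,
$$
g_i=\gamma_i+\xi_i,\qquad\xi_i=\frac{\mu_i}Ng_z,\qquad g_z=2N^{3/2}\Psi. \tag{4.2}
$$
At zero we have $g_z=-4N^2$ and $\gamma_i\le0$, so every $a_i^\top b$ is at least 1. Also $\alpha\|b\|=O(N^2)$. The problem is therefore admissible, with $L\le4\Lambda+O(1)\le K^2$.

Fix any trajectory. For a function $\phi$ of time and an interval $J$, let $\|\phi\|_J$ denote its $L^2(J)$ norm.

**Lemma 4.3.1.** *We have $\|x(t_0)\|_\infty\le8Ke^{-\Lambda}$, $f(t_0)\le2$, and $h_z(\infty)\le N+1$. For $i\ne z$,*
$$
h_i(t_0)=\mu_i\big(1+O(e^{-\Lambda/4})\big),\qquad h_i(\infty)\le3,\qquad\|\xi_i\|_{[t_0,\infty)}=O(\mu_ie^{-\Lambda}).
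$$

*Proof.* By (3.5), $\|x\|_\infty\le8Ke^{-\Lambda}$ throughout $[0,t_0]$. On this interval the main rows have loss at most $3/2$, and $|\gamma_i|\le3$.

Since $f(0)=2N+1$, (3.3) gives $h_z\le N+1$. Thus $\int_0^{t_0}4N^3\Psi^2\le(N+1)^2$, and $\Psi^2\le1$ at some time in $[0,t_0]$. As $f$ is nonincreasing, $f(t_0)\le2$.

By (3.3), the accumulators at $t_0$ sum to $N+O(1)$. By (4.2),
$$
|h_i(t_0)-\mu_ih_z(t_0)/N|\le\|\gamma_i\|_{[0,t_0]}\le3e^{-\Lambda}.
$$
It follows first that $h_i(t_0)\le2$, and then that $h_z(t_0)=N+O(m)$. This proves the estimate for $h_i(t_0)$, because $\mu_i\ge\beta e^{-\Lambda/2}$.

After $t_0$, each accumulator grows by at most $f(t_0)/2\le1$. So $h_i(\infty)\le3$ and $\int_{t_0}^\infty g_z^2=O(N)$, which bounds $\xi_i$. ∎

For $1\le j\le m$, let $\tau_j\in(t_0,\infty]$ be the first time at which $h_{p_j}=\beta$.

**Lemma 4.3.2.** *The following estimates hold.*

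*(a) $\|\gamma_{p_j}\|_{[0,\tau_j]}\le2\beta$.*

*(b) $\|p_j'\|^2_{[t_0,\tau_j]}\le\Lambda+1$. If $\tau_j<\infty$, this quantity is at least $\Lambda-1$, and $\|p_j'\|^2_{[\tau_j,\infty)}=O(\ell)$.*

*(c) Each of $u',v',w_0',\dots,w_{m-1}'$ has squared norm $O(\ell)$ on $[t_0,\infty)$.*

*(d) $\|w_m'\|_{[t_0,\tau_m]}=O(\theta^{-3})$.*

*Proof.* By (4.2), the norm in (a) is at most $\beta+2\mu_{p_j}$. Parts (b) and (c) follow from (3.4) and Lemma 4.3.1.

For (d), the columns of $u$ and $v$ differ only in $(G_m)$, and $g_u-g_v=-Z\gamma_{p_m}$. By (a), $\|g_u-g_v\|_{[0,\tau_m]}\le2Z\beta$. The triangle inequality then gives $|h_u-h_v|\le2Z\beta$ up to time $\tau_m$. Now
$$
u'-v'=-\frac{g_u-g_v}{h_u}-v'\,\frac{h_u-h_v}{h_u},
$$
and $h_u\ge\frac12$ after $t_0$. Hence $\|w_m'\|_{[t_0,\tau_m]}=O(Z^2\beta\sqrt\ell)=O(1)$. ∎

We will use these estimates through the inequality $|\phi(t)-\phi(s)|\le\sqrt{t-s}\,\|\phi'\|_{[s,t]}$. The values of the unknowns and of $w_m$ at $t_0$ are at most $K^{O(m)}e^{-\Lambda}$ in magnitude, and they are absorbed in the error terms. The next lemma shows that each link of the chain multiplies the displacement by about $\theta K$.

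**Lemma 4.3.3.** *For $1\le j\le m$,*
$$
\tau_j=(1+o(1))t_j,\qquad p_j(\tau_j)=(1+o(1))X_j,\qquad h_{w_{j-1}}(\tau_j)\le2\theta^{2j-2}.
$$

*Proof.* Put $\tau_0=t_0$, $P_0=1$, and $P_j=p_j(\tau_j)$ for $j\ge1$. Assume, for some $0\le j<m$, that
$$
\tau_j\le2t_j,\qquad|\log(P_j/X_j)|\le\tfrac1{10}. \tag{4.3}
$$
This is true for $j=0$. Define
$$
V=\frac{KP_j}{2X_j^2},\qquad \bar t=\frac\Lambda{V^2}=t_{j+1}\frac{X_j^2}{P_j^2},\qquad \bar X=\frac\Lambda V=X_{j+1}\frac{X_j}{P_j}.
$$
Let $\tau=\min\{\tau_{j+1},2\bar t\}$ and $J=[t_0,\tau]$. The length of $J$ is $O(\theta X_j^2)$.

*Step 1: $w_j$ has nearly constant speed.* At times in $J$ after $\tau_j$, Lemma 4.3.2(b) gives $|p_j-P_j|=O(\omega X_j)$. For $j=0$ we use part (c) instead. If $j\ge1$, then before $\tau_j$ we have $|p_j-P_j|\le\sqrt{\tau_j(\Lambda+1)}=O(X_j)$, and $\tau_j=O(\omega^2\theta X_j^2)$. Altogether,
$$
\|p_j-P_j\|_J=O(\omega\sqrt\theta X_j^2).
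$$

Write $\mu=\theta^{2j}$, so that $K^{-2j}=\mu/X_j^2$. Rows $(F_j)$ and $(G_{j+1})$ give
$$
\gamma_{w_j}=\frac\mu{X_j^2}\Big(2w_j-p_j-\frac{p_{j+1}}K\Big),
$$
with $p_{j+1}$ replaced by $2p_m-w_m$ when $j+1=m$. By Lemma 4.3.2, on $J$ we have $|w_j|=O(\omega X_j)$ and $|p_{j+1}|/K=O(\theta X_j)$. When $j+1=m$, we also have $|w_m|/K=O(\theta X_j)$. Including $\xi_{w_j}$, we obtain
$$
\big\|g_{w_j}/\mu+P_j/X_j^2\big\|_J=O(\omega\sqrt\theta).
$$
In particular $\|g_{w_j}\|_J^2=O(\theta\mu^2)$, so $h_{w_j}=\mu(1+O(\theta))$ on $J$. It follows that $\|w_j'-P_j/X_j^2\|_J=O(\omega\sqrt\theta)$.

Define the target $\varphi=(Kw_j+w_{j+1})/2$. Since $\|w_{j+1}'\|_J=O(\theta^{-3})=O(\omega\sqrt\Lambda)$, we get
$$
\|\varphi'-V\|_J=O(\omega\sqrt\Lambda). \tag{4.4}
$$

*Step 2: $p_{j+1}$ follows the target.* Write $p=p_{j+1}$, $h=h_p$, and $e=\varphi-p$. The rows containing $p$ give $\gamma_p=-\kappa e$. Here $\kappa=2K^{-2j-2}$ if $j+1<m$, and $\kappa=4K^{-2m}$ otherwise.

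By Lemma 4.3.2(a), $\|e\|_J\le2K^{-2m}$. By (4.4) and part (b), $\|e'\|_J=O(\sqrt\Lambda)=O(K)$. Hence, on $J$,
$$
e^2\le e(t_0)^2+2\|e\|_J\|e'\|_J\le1 .
$$
Let $s=\tau/\bar t\le2$. Integrating (4.4) and using $\omega\bar X\ge1$, we find
$$
p(\tau)=\bar X\,(s+O(\omega)). \tag{4.5}
$$

*Step 3: the budget runs out at $s=1+O(\omega)$.* Part (b) gives $|p(\tau)-p(t_0)|\le\sqrt{\tau(\Lambda+1)}$. Together with (4.5), this yields $s\le\sqrt s+O(\omega)$. Thus $s\le1+O(\omega)<2$, and so $\tau=\tau_{j+1}$.

For the opposite inequality, set $\zeta=\xi_p/h$ and $q=\kappa e/h=p'+\zeta$. Then $\|\zeta\|_J=o(1)$ and $e'=\varphi'+\zeta-q$. Because $h$ is nondecreasing, integration by parts gives
$$
\int_Jqe'=\int_J\frac\kappa{2h}(e^2)'\ge-\frac{\kappa\,e(t_0)^2}{2h(t_0)}\ge-1,
$$
where the last step uses Lemma 4.3.1. Therefore $\|q\|_J^2\le\|q\|_J\|\varphi'+\zeta\|_J+1$, and so $\|p'\|_J\le\|\varphi'\|_J+2$. By part (b) and (4.4),
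$$
\sqrt{\Lambda-1}\le\sqrt\Lambda\,\big(\sqrt s+O(\omega)\big).
$$
This proves $s=1+O(\omega)$.

We have shown that
$$
\frac{P_{j+1}}{X_{j+1}}=(1+O(\omega))\frac{X_j}{P_j},\qquad
\frac{\tau_{j+1}}{t_{j+1}}=(1+O(\omega))\frac{X_j^2}{P_j^2}.
$$
The constants depend only on (4.3). So $|\log(P_j/X_j)|$ increases by $O(\omega)$ at each step, and its total increase is $O(m\omega)=o(1)$. This closes the induction. The accumulator bound was proved in Step 1. ∎

It remains to show that training finishes before $p_m$ can move back.

**Lemma 4.3.4.** $p_m(\infty)=(1+o(1))X_m$.

*Proof.* Give $u,v,w_0$ level 0, and give $p_i,w_i$ level $i$ for $1\le i<m$. We prove inductively that
$$
\text{every accumulator of level } i \text{ stays below } \theta^{2i-3}. \tag{4.6}
$$
For levels 0 and 1 this follows from Lemma 4.3.1. Let $1\le j\le m$, and suppose that (4.6) holds at all levels below $j$.

*Step 1: a comparison point.* For $t\ge t_0$, form $\hat x$ from $x=x(t)$ as follows.

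- Set $w_0,\dots,w_{j-1}$ and $p_1,\dots,p_{j-1}$ to zero.
- Shift $u$ and $v$ equally so that $(E)$ vanishes.
- If $j=m$, also shift them in opposite directions so that $(G_m)$ vanishes.
- Choose $z$ so that $(S)$ vanishes.

Reading the main rows in order gives, for $0\le i<m$,
$$
|p_i|,\ |w_i|\le K^i\|Ax-b\|_1=O(K^i\sqrt{mf}).
$$
By (4.6), the first two changes therefore contribute
$$
O(m\theta^{-3}X_{j-1}^2f)=O(m\theta^2X_j^2f)
$$
to $\sum_ih_i(x_i-\hat x_i)^2$. Here we used $K\ge\theta^{-4}$.

The third change has size $O(K^m\sqrt{mf}/Z)=O(\theta X_m\sqrt{mf})$, and $h_u,h_v\le3$. The change in $z$ has size at most $K^{O(m)}\sqrt f/N$, so it contributes at most $f$. Hence
$$
\sum_ih_i(x_i-\hat x_i)^2\le\tfrac14T_jf,\qquad T_j=Cm\theta^2X_j^2,
$$
for an absolute constant $C$. Convexity and (3.3) give
$$
f-f(\hat x)\le g^\top(x-\hat x)\le\tfrac12\sqrt{-f'\,T_jf}.
$$
Thus
$$
-f'\ge f/T_j\quad\text{whenever } f\ge2f(\hat x). \tag{4.7}
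$$

*Step 2: the induction.* Suppose $j\le m-2$, and let $t_0\le t\le t_{j+1}/2$. Then $t<\tau_{j+1}\le\tau_m$. By Lemmas 4.3.2 and 4.3.3, $p_j$ and $w_j$ are $O(X_j)$, while $p_i$ and $w_i$ are $O(X_{j+1})$ for $j<i\le m$. Summing the squared residuals at $\hat x$ gives $f(\hat x)=O(\theta^{2j})$.

Moreover, $t_{j+1}/T_j\ge2\ell^4/C$ and $\theta^{2j}\ge\exp(-\ell)$. So (4.7) and $f(t_0)\le2$ imply
$$
f(t_{j+1}/2)=O(\theta^{2j}).
$$
At that time $h_{p_{j+1}}\le\beta$ and $h_{w_{j+1}}\le2\theta^{2j+2}$, by Lemma 4.3.3. By (3.3), both remain $O(\theta^{2j})$ forever. This is less than $\theta^{2j-1}$, which proves (4.6) at level $j+1$.

*Step 3: the remaining motion of $p_m$.* For $j=m$ we have $f(\hat x)=0$. Hence $f(t)\le2\exp(-(t-t_0)/T_m)$ for all $t\ge t_0$.

After $\tau_m$, (3.3) gives $(p_m')^2\le-f'/\beta$. Cut $[\tau_m,\infty)$ into intervals of length $T_m$, numbered $l=0,1,\dots$. On interval $l$,
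$$
\int(p_m')^2\le\min\{O(\ell),\,2\exp(4\ell-l)\},
$$
by Lemma 4.3.2(b) and $\beta=\exp(-4\ell)$. The total displacement after $\tau_m$ is therefore
$$
O(\sqrt{T_m}\,\ell^{3/2})=O(\ell^{-3}X_m).
$$
Combining this with Lemma 4.3.3 gives the claim. ∎

**Theorem 4.3.5.** *There is an absolute constant $B_0$ with the following property. Let $n\ge4$ be even, and let $B\ge\max\{B_0,(n\log B)^{40}\}$. There is an admissible $n\times(n+1)$ problem with $L\le B$ and $b=(a_1+a_2)/2$ such that, for small steps,*
$$
R(x^{ada})\ \ge\ 2\min\{|x^{ada}_1|,|x^{ada}_2|\}\ \ge\ \left(\frac B{(n\log B)^{30}}\right)^{(n-2)/4}\ \ge\ B^{(n-2)/16}.
$$

*Proof.* Use the construction with $m=(n-2)/2$ and $K=\sqrt B$. Since $\ell\le n\log B$, the condition $K\ge\theta^{-4}=\ell^{20}$ holds.

The endpoint of any trajectory is an interpolant. It therefore satisfies $u+v=1$, $w_{m-1}=0$, and $Z(u-v)=2p_m$. By Lemma 4.3.4,
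$$
u-\tfrac12=\tfrac12-v=p_m/Z=(1+o(1))\,\theta^{2m+1}K^m .
$$
We have $\theta^{2m+1}K^m\ge(\theta^3K)^m\ge\theta^{-1}$. So every endpoint lies in the open set
$$
\big\{\,2\min\{|u|,|v|\}>(K/\ell^{15})^m\,\big\}.
$$
Lemma 3.2.2 gives the second inequality of the theorem. The first follows by comparison with the interpolant $(\frac12,\frac12,0,\dots,0)$, and the third follows from the hypothesis on $B$. ∎

Theorems 4.2.1 and 4.3.5 together prove (1.1). For large even $n$, taking $B=n^{41}$ gives $R(x^{ada})=n^{\Omega(n)}$ on a problem whose nonzero entries have magnitude between $e^{-B}$ and $e^{B}$. By Lemma 4.1.1, no diagonal weights and no absolute norm, however chosen, achieve a better approximation factor on this problem.

## 4.4 A Diffuse Solution Need Not Be a Small One

If the first feature equals the label vector, then $(1,0,\dots,0)$ interpolates. Every interpolant minimizing an absolute norm then has $|x_1|\le1$. A small change to the construction shows that Adagrad obeys no such bound.

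**Theorem 4.4.1.** *For every sufficiently large $B$ and each sign $\varsigma\in\{-1,1\}$, there is an admissible $4\times5$ problem with $L\le B$ and $b=a_1$ such that, for small steps,*
$$
\varsigma\,x_1^{ada}>\frac{\sqrt B}{(\log B)^{15}} .
$$

*Proof.* Take $m=1$ and $K=\sqrt B$, but define $w_1=-\varsigma Zv$. The column of $u$ now equals $b$. Admissibility, the bound on $L$, and Lemma 4.3.1 are verified as before.

The form of $w_m$ was used in two further estimates. Lemma 4.3.2(d) now follows directly from part (c), because $Z\sqrt\ell\le\theta^{-3}$. In Lemma 4.3.4 only the case $j=m=1$ occurs. Making $(E)$ and $(G_1)$ vanish changes $u$ and $v$ by $O((1+K/Z)\sqrt f)=O(\theta X_1\sqrt f)$, as required there.

Thus $p_1(\infty)=(1+o(1))\theta K$ on every trajectory. At the endpoint $w_1=2p_1$, so
$$
u=1-v=1+2\varsigma p_1/Z=(2+o(1))\,\varsigma\,\theta^3K .
$$
Since $\theta^3=(\log K)^{-15}$, Lemma 3.2.2 applies. ∎

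Rambidis [8] measures diffuseness by the local-sparsity metric $LSM(x)=\|x\|_2/\|x\|_1$, whose least possible value is $1/\sqrt d$. An almost perfect score is compatible with an arbitrarily large domination ratio.

**Corollary 4.4.1.1.** *For all $R_0>1$ and $\varepsilon>0$, there is an admissible problem with four equations and some number $d$ of features such that, for small steps,*
$$
LSM(x^{ada})<\frac{1+\varepsilon}{\sqrt d}\qquad\text{and}\qquad R(x^{ada})>R_0 .
$$

*Proof.* Start from the problem of Theorem 4.4.1, with $B$ so large that every endpoint has $|u|>R_0$. The endpoints form a bounded set, since they are interpolants determined by $p_1=(1+o(1))\theta K$.

Replace $a_1$ by $M$ copies of $a_1/M$. The new problem is admissible. The velocity in (3.2) is unchanged when a gradient coordinate is multiplied by a positive constant. So on any new trajectory the copies coincide, and identifying them gives a trajectory of the old problem.

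The new endpoints are therefore old endpoints with $u$ repeated $M$ times. As $M\to\infty$, $\sqrt d\,LSM\to1$ uniformly over them. The vector equal to 1 on the copies and 0 elsewhere interpolates. Fix a large $M$, and apply Lemma 3.2.2 to the open set where every copy exceeds $R_0$ in magnitude and $LSM<(1+\varepsilon)/\sqrt d$. ∎

# Chapter 5. Conclusion

We compared small-step Adagrad with the best fixed diagonal preconditioner in hindsight. On admissible problems with $L\le B$, its solution is optimal in some weighted norm up to a factor $4(36B)^{n/2}$ (Theorem 4.2.1). For even $n\ge4$ and $B$ above a polynomial in $n$, a loss of $B^{\Omega(n)}$ occurs in every absolute norm at once (Theorem 4.3.5). The fixed-preconditioner results of [8] therefore cannot be extended to Adagrad with any approximation factor that depends only on the dimensions. Diffuseness of the output does not guarantee a constant factor either (Corollary 4.4.1.1).

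Several questions remain. For fixed even $n\ge4$, we have located the worst-case exponent of $B$ between $(n-2)/4$ and $n/2$, but we have not determined it. We do not know whether the domination ratio is bounded with two or three equations. It would also be useful to find its typical size on the random problems of [8], and its worst case for stochastic Adagrad and Adam.

# References

[1] A. Dauber, M. Feder, T. Koren, and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.

[2] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

[3] E. Gronich and G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

[4] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

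[5] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[6] Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$: beyond convexity, non-asymptotic rate and acceleration. *ICLR*, 2023.

[7] Q. Qian and X. Qian. The implicit bias of AdaGrad on separable data. *NeurIPS*, 2019.

[8] A. Rambidis. *Algorithmic Behaviours of Adagrad in Underdetermined Linear Regression*. Master's thesis, University of Waterloo, 2023.

[9] Rambidis and Wang. Adagrad promotes diffuse solutions in overparameterized regimes. *NeurIPS OPT Workshop*, 2023.

[10] N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

[11] V. Shah, S. Basu, A. Kyrillidis, and S. Sanghavi. On generalization of adaptive methods for over-parameterized linear regression. arXiv:2011.14066, 2020.

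[12] C. Traoré and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. arXiv:2011.12341, 2020.

[13] G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.

[14] S. Vaswani, R. Babanezhad, J. Gallego-Posada, A. Mishkin, S. Lacoste-Julien, and N. Le Roux. To each optimizer a norm, to each norm its generalization. arXiv:2006.06821, 2020.

[15] B. Wang, Q. Meng, W. Chen, and T.-Y. Liu. The implicit bias for adaptive optimization algorithms on homogeneous neural networks. *ICML*, 2021.

[16] A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.
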